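# Estimating Causal Peer Influence at the Optimal Rate When the Latent Space Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who share a social tie tend to share unobserved traits, which confounds estimates of their influence on each other. McFowland and Shalizi bounded the bias of a regression that controls for estimated latent locations. They assumed a dense network from a known block or latent space model, and behavior that is linear in location. We give a single estimator, with no tuning input, for all regular latent space models with an analytic link function. The space may be discrete, continuous or mixed, its dimension and link are unknown, and location may affect behavior arbitrarily. From two waves on $n$ nodes with degrees of order $d$, the estimator is asymptotically normal and centered at the influence coefficient, with standard error of order $\sqrt{d/n}$. This holds at every degree from a power of $\log n$ up to order $n$. No estimator has a better rate, even one given the true locations. When influence is nonlinear and differs between nodes, and $d=o(n)$, the same estimator converges to a weighted average of marginal effects.

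## 1. Introduction: Controlling for Locations That Cannot Be Measured Exactly

Friends behave alike. One explanation is **influence**: each responds to what the other does. Another is **homophily**: they became friends because they were already alike. The two explanations give different forecasts for any policy that changes some people's behavior in the hope of reaching others. Shalizi and Thomas (2011) showed that observational data generally cannot separate them when the traits behind friendship are unobserved.

McFowland and Shalizi (2023; preprint 2016) observed that a large network carries information about those traits. They added estimated latent locations to a linear regression, and bounded its bias by a quantity that is exponentially small in $n$ for dense block models and polynomially small for dense latent space models. Their analyst must know which kind of model applies, along with the number of blocks or the space and its link function. Locations must also enter the outcome linearly. They left open nonlinear outcomes, and locations with both discrete and continuous coordinates. Later work has reached sparser networks and limiting distributions (Nath, Warren and Paul, 2022; Chang and Paul, 2024; Hayes and Levin, 2026). It retains a low-rank or parametric network and a linear effect of location.

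In this paper we remove these requirements for a large class of smooth latent space models. We prove asymptotic normality, with a feasible standard error, at the best rate available to an analyst who knows the locations. Continuous locations are estimated with errors that are only polynomially small in the degree. Even so, the error of our estimator is a centered sampling term plus a remainder that is exponentially small in a power of the degree. To our knowledge, this is the first rate-optimal inference for peer influence in which both the link function and the confounding are nonparametric.

Section 2 gives the assumptions and examples. Section 3 defines the estimator and states the results. Section 4 discusses related work and limitations, including the cases of the earlier theorems that we do not cover. All proofs are in Section 5.

## 2. Setting and Assumptions

We observe an undirected network $A$ on $n$ nodes and a behavior $Y_{i,t}$ at times $t=1,2$. Node $i$ has an unobserved location $C_i$, with distribution $F$ on a set $K$. The structural equation is

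$$Y_{i,2}=\beta\bar Y_i+U_i,\qquad \bar Y_i=\frac{\sum_jA_{ij}Y_{j,1}}{\sum_jA_{ij}},\tag{1}$$

with $\bar Y_i=0$ for an isolated node. The term $U_i$ collects all of the node's own causes of its behavior. Our target is $\beta$.

**Assumption 1 (nodes and ties).** The node variables $(C_i,Y_{i,1},U_i)$ are i.i.d. from a law that does not depend on $n$. Both $Y_{i,1}$ and $U_i$ have finite fourth moments. The variances $\sigma^2(c)=\mathrm{Var}[Y_{i,1}\mid C_i=c]$ and $s^2(c)=\mathrm{Var}[U_i\mid C_i=c]$ are positive $F$-almost everywhere. Given all node variables, the ties $A_{ij}$, $i<j$, are independent, with probabilities

$$P_{ij}=\rho\,w(C_i,C_j).$$

Here $\rho=\rho_n\in(0,1]$, and $d=n\rho\to\infty$.

**Assumption 2 (a regular latent space).**

1. $K$ is a finite union of disjoint compact convex pieces of a Euclidean space. The pieces may have different dimensions, the largest being $q$, and may be single points. On each piece, $F$ is at least a positive multiple of Lebesgue measure of that dimension (counting measure for a point).
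2. The link $w:K\times K\to[0,1)$ is symmetric and extends to a real-analytic function near $K\times K$. The function $\bar w(c)=\int w(c,y)\,dF(y)$ is positive on $K$.
3. Different locations form ties differently: for some $\kappa_0>0$,

$$\|w(c,\cdot)-w(c',\cdot)\|_{L^2(F)}\ge\kappa_0|c-c'|\qquad(c,c'\in K).\tag{2}$$

None of $K$, $q$, $F$, $w$ or $\rho$ is known. We write

$$f(c)=\mathbb E[Y_{i,1}\mid C_i=c],\quad g(c)=\mathbb E[U_i\mid C_i=c],\quad u_i=Y_{i,1}-f(C_i),\quad e_i=U_i-g(C_i).$$

### 2.1 Discussion of the General Setting

The first transition of the McFowland–Shalizi model is the case

$$U_i=\alpha_0+\alpha_1Y_{i,1}+\gamma_1^TC_i+\gamma_2^TX_i+\epsilon_{i,2},\qquad\rho=1,$$

where $X_i$ holds attributes that do not affect ties. We allow any dependence among a node's own variables. In particular, $f$ and $g$ need not be continuous.

This freedom has a cost. The peer average $\bar Y_i$ is within about $d^{-1/2}$ of $\mu(C_i)$, where

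$$\mu(c)=\frac1{\bar w(c)}\int w(c,y)f(y)\,dF(y).$$

An unrestricted $g$ can absorb $\beta\mu$, so the information about $\beta$ lies in a fluctuation with variance of order $1/d$. A continuous location estimated from $d$ ties also has error variance of order $1/d$. Consistent location estimates therefore give no assurance, by themselves, that the bias vanishes. Valid inference requires the confounding to be removed far more accurately than any one location can be measured.

### 2.2 The Latent Communities Setting

A stochastic block model is the case in which every piece is a point. Any fixed affinity matrix with entries below one and no zero row is allowed. If two blocks have identical rows, we merge them, which preserves Assumption 1 and ensures (2). The number of blocks is unknown, and the blocks need not be assortative.

### 2.3 The Continuous and Mixed Latent Space Settings

By compactness, (2) holds when distinct locations have distinct rows $w(c,\cdot)$ and no directional derivative of a row, along its piece, vanishes identically. Let $K_0$ be a convex body, and let $\phi$ be analytic, with values in $(0,1)$ and nowhere-zero derivative. Two admissible links on $K_0$ are $\phi(|c-c'|^2)$ and $\phi(c^T\Lambda c')$, with $\Lambda$ symmetric and nonsingular. For either one, a failure of the criterion would confine $K_0$ to a hyperplane.

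Mixed spaces are also allowed. Give each node a community $a$ and a position $x\in K_0$, and let

$$w\big((a,x),(a',x')\big)=\Omega_{aa'}\,\phi(|x-x'|^2).$$

The criterion holds if no two rows of the affinity matrix $\Omega$ are proportional.

## 3. Control of Confounding

If $f$ and the locations were known, the sum of the residuals $u_j$ over a node's neighbors would be an instrument for $\bar Y_i$. We construct substitutes $z_j$ for these residuals. Their individual errors may shrink slowly, provided that the vector $z$ is very nearly orthogonal to every row $w(c,\cdot)$.

Fix four disjoint sets of $N=\lfloor n/4\rfloor$ nodes: two sets of **anchors** $S_1$ and $S_2$, the **egos** $I$, and the **alters** $J$. For any such set $S$, let $\langle y,y'\rangle_S=N^{-1}\sum_{i\in S}y_iy_i'$, with norm $\|y\|_S$. A function on $K$ also denotes the vector of its values at the $C_i$. We write $Y_1,Y_2$ for the two waves and $\circ$ for the entrywise product.

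Let $\hat d$ be the mean degree of the subgraph on $S_1$. The estimator uses a dimension $p$ and a frequency cutoff $R$. They are functions of $(n,\hat d)$ satisfying

$$(\log\hat d)^4\le R,\qquad R^{24p^3}\le\hat d.\tag{3}$$

The **default choice** is $R=(\log n)^4$, with $p$ the largest integer allowed by (3), or $p=1$ if there is none. Put

$$h_J=R^{-10p},\qquad h_I=R^{-11p^2},\qquad\tau=R^{10p^2}(n\hat d)^{-1/2}+e^{-R^{1/3}}.$$

1. **Embed the anchors.** In the subgraph on each $S_a$, delete the ties of nodes whose degree there exceeds $\hat d^{3/2}$. Take orthogonal eigenvectors for the $p$ eigenvalues of largest modulus, in decreasing order of modulus, each with squared length $N$. Let $v_l\in\mathbb R^p$ hold their entries at anchor $l$.

2. **Form strata.** For $i\in I\cup J$, let $x_i=\hat d^{-1}\sum_{l\in S_1}A_{il}v_l$. Group the egos by the cell containing $x_i$ in a cubic grid with cell diameter $h_I$, placing all those with $|x_i|>R$ in one extra stratum. Group the alters in the same way, using $h_J$. Let $M$ subtract stratum means from vectors on $I$. Let $\mathcal H$ be the space of vectors on $J$ that are constant on strata.

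3. **Balance the alters.** For $j\in J$ and $t\in\mathbb R^p$, define
$$\Psi_t(j)=\prod_{l\in S_2}\big(1+\mathrm i\,A_{jl}\,t\cdot v_l/\hat d\big).$$
Let $\nu$ be the sum, over $k=1,\dots,p$, of Lebesgue measure on the ball of radius $R$ in the first $k$ coordinates. Set
$$z=\operatorname*{argmin}_{y\in Y_1+\mathcal H}\Big\{\|y\|_J^2+\tau^{-2}\int|\langle y,\Psi_t\rangle_J|^2\,d\nu(t)\Big\}.\tag{4}$$

4. **Instrument.** For $i\in I$, let $Z_i=\sum_{j\in J}A_{ij}z_j$, and set
$$\hat\beta=\frac{\langle Y_2,MZ\rangle_I}{\langle\bar Y,MZ\rangle_I},\qquad\hat r=M(Y_2-\hat\beta\bar Y),\qquad\widehat{\mathrm{se}}^2=\frac{\|\hat r\circ Z\|_I^2}{N\langle\bar Y,MZ\rangle_I^2}.$$

Problem (4) is a strictly convex quadratic minimization. The last step is an instrumental-variables regression with indicators for estimated location. If a denominator vanishes, the estimator may be defined arbitrarily.

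We first show that the anchors supply coordinates for the latent space. Define

$$\Phi_a(c)=\frac{\rho}{\hat d}\sum_{l\in S_a}w(c,C_l)v_l,\qquad a=1,2.$$

**Lemma 1.** *Under Assumptions 1 and 2, there are an integer $p_0\ge\max(q,1)$ and a constant $\kappa>0$, depending only on $(w,F)$, with the following properties. Suppose that (3) and $p\ge p_0$ hold with probability tending to one.*

*(a) With probability tending to one, the map $\Phi_a^0$ formed by the first $p_0$ coordinates of $\Phi_a$ satisfies $|\Phi_a^0(c)-\Phi_a^0(c')|\ge\kappa|c-c'|$ on $K$, for $a=1,2$.*

*(b) For $S=I,J$, there are points $\hat C_i\in K$, constant on strata, with $N^{-1}\sum_{i\in S}|\hat C_i-C_i|^2=O_P(h_S^2)$.*

*(c) $\|M\varphi\|_I=o_P(1)$ for every fixed $\varphi\in L^2(F)$.*

We call $(p,R)$ **admissible** when it meets the hypothesis of Lemma 1. The next three lemmas take Assumptions 1 and 2 and admissibility as given. A family of functions on $K$ is **uniformly analytic** if its members extend holomorphically to a common complex neighborhood of $K$, with a common bound.

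The central fact is that $\Psi_t(j)$ is an almost unbiased estimate of $e^{\mathrm it\cdot\Phi_2(C_j)}$, and its noise is independent of the strata. The penalty in (4) therefore balances $z$ against functions of the *true* locations.

**Lemma 2.** *We have $\|z-u\|_J=o_P(1)$. For every fixed uniformly analytic family, $\sup_\varphi|\langle z,\varphi\rangle_J|=O_P(\tau)$.*

Next we compare $Z$ with the infeasible instrument

$$Z_i^\circ=\sum_{j\in J}\tilde A_{ij}u_j,\qquad\tilde A_{ij}=A_{ij}-P_{ij}.$$

Let $\mathcal G$ be generated by all node variables and all ties other than those between $I$ and $J$. Both $z$ and $M$ are $\mathcal G$-measurable.

**Lemma 3.** *(a) We have*

$$\max_i\mathbb E[(Z_i^\circ)^4\mid\mathcal G]=O_P(d^2),\qquad\max_i\mathbb E[(Z_i-Z_i^\circ)^2\mid\mathcal G]=o_P(d),\qquad\|MZ-Z^\circ\|_I=o_P(\sqrt d).$$

*(b) If $y$ is $\mathcal G$-measurable and $\|y\|_I=O_P(1)$, then $\langle y,Z^\circ\rangle_I=O_P(\sqrt\rho)\|y\|_I$ and*

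$$\langle y,MZ\rangle_I=\langle My,Z^\circ\rangle_I+o_P(\sqrt\rho)+O_P(e^{-R^{1/4}}).$$

Lemma 3 says that the instrument is valid. It must also predict the peer average. Define

$$\lambda_\rho(c)=\frac1{\bar w(c)}\int w(c,y)\{1-\rho w(c,y)\}\sigma^2(y)\,dF(y).$$

**Lemma 4.** *We have $\mathbb E(\bar Y_i-\mu(C_i))^4=O(d^{-2})$. For any bounded node variable $B_i$,*

$$\langle B\circ(\bar Y-\mu),MZ\rangle_I=\tfrac14\mathbb E[B_1\lambda_\rho(C_1)]+o_P(1).$$

### 3.1 Control of Confounding with Linear Influence

Set

$$H_n=\mathbb E\lambda_\rho(C_1),\qquad V_n=\mathbb E[s^2(C_1)\bar w(C_1)\lambda_\rho(C_1)].$$

Since $\max w<1$, both are bounded away from zero and infinity.

**Theorem 1.** *Suppose that (1) and Assumptions 1 and 2 hold, and that $(p,R)$ is admissible. Then*

$$\hat\beta-\beta=\frac{4\sqrt{V_n}}{H_n}\sqrt{\frac dn}\;\mathcal N_n+O_P(e^{-R^{1/4}}),\qquad\mathcal N_n\Rightarrow N(0,1).\tag{5}$$

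*If also $e^{-R^{1/4}}=o_P(\sqrt{d/n})$, then*

$$\widehat{\mathrm{se}}^2=\frac{16V_n}{H_n^2}\,\frac dn\,(1+o_P(1)),\qquad\frac{\hat\beta-\beta}{\widehat{\mathrm{se}}}\Rightarrow N(0,1).\tag{6}$$

*In particular:*

*(a) With the default choice, (6) holds whenever $(\log n)^{97p_0^3}\le d\le n$.*

*(b) With fixed $p\ge p_0$ and $R=\hat d^{1/(24p^3)}$, the remainder in (5) is $O_P(\exp\{-d^{1/(97p^3)}\})$, however slowly $d$ grows.*

*(c) With $R=(\log\hat d)^4$ and $p$ as large as (3) allows, $\hat\beta$ is consistent whenever $d\to\infty$ and $d=o(n)$.*

The choices in (a) and (c) use no knowledge of the model. The law of $(\hat\beta-\beta,\widehat{\mathrm{se}})$ does not depend on $\beta$, so the conclusions are uniform in $\beta$.

The rate cannot be improved, for any of our network models, by revealing the locations or adding a fixed number of waves. Lower bounds of this kind are due to Hayes and Levin (2024); see also Wang and Jadbabaie (2025). We give the short version needed here.

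**Theorem 2.** *Take any network model allowed in Section 2, and fix $T\ge2$. Let $Y_{i,t+1}=\beta\bar Y_{i,t}+\epsilon_{i,t+1}$ for $1\le t<T$, where $\bar Y_{i,t}$ is the peer average at time $t$. Let the $Y_{i,1}$ and $\epsilon_{i,t}$ be independent standard normals, independent of $(A,C)$. Every estimator $\tilde\beta$ based on $A$, $C$ and all $T$ waves satisfies*

$$\max_{\beta\in\{0,\sqrt{d/n}\}}\Pr\nolimits_\beta\Big(|\tilde\beta-\beta|\ge\tfrac12\sqrt{d/n}\Big)\ge\tfrac14\exp\Big(-\frac{T-1}{\min\bar w}\Big).$$

*Note:* With $\rho=1$, this example lies within the McFowland–Shalizi model. The consistency asserted in their Theorems 1 and 2, as distinct from their bounds on bias, therefore needs a further condition when $T$ is fixed. In dense networks, Theorem 1 still gives valid confidence intervals, but their width does not shrink.

### 3.2 Control of Confounding with Nonlinear Influence

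We now give each node its own response function, and replace (1) by

$$Y_{i,2}=\eta_i(\bar Y_i)+\epsilon_i.\tag{7}$$

The random function $\eta_i$ takes the place of $U_i$ among the node variables. Instead of the conditions on $U_i$, we assume that $\mathbb E\eta_i(0)^2<\infty$ and that $\eta_i'$ and $\eta_i''$ are bounded by a constant. Given the node variables and the network, the $\epsilon_i$ are independent and centered, with bounded variances. Logit and probit models with node-specific intercepts and bounded node-specific slopes are examples, however those coefficients depend on location.

**Theorem 3.** *Suppose that (7) holds, together with the remaining parts of Assumptions 1 and 2. If $(p,R)$ is admissible and $d=o(n)$, then in probability*

$$\hat\beta\to\theta=\frac{\mathbb E[\lambda_0(C_1)\,\eta_1'(\mu(C_1))]}{\mathbb E[\lambda_0(C_1)]},\qquad\widehat{\mathrm{se}}\to0.$$

The weights $\lambda_0$ are positive. If $\sigma^2$ is constant, $\theta$ is the unweighted average marginal effect of the peer average. Under the conditions of Theorem 1(a), with $d=o(n)$, the ratio $\hat\beta/\widehat{\mathrm{se}}$ thus tests for influence without a parametric outcome model. The test has the correct asymptotic level, and its power tends to one whenever $\theta\ne0$.

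## 4. Discussion

In a regular latent space, ignorance of the locations, the link function and the form of the confounding costs at most a constant factor in precision, once degrees exceed a power of $\log n$.

The closest results are those cited in Section 1. Nath, Warren and Paul bound the least-squares bias in random dot product graphs by roughly $1/d$, up to logarithms. Chang and Paul, and Hayes and Levin (2026), give limiting distributions when latent vectors enter the outcome linearly. Johnsson and Moon (2021) allow an unknown control function, in a dense network with a scalar latent trait. Auerbach (2022) allows a general graphon, but needs a regressor that retains variation given the latent location, and $\bar Y_i$ loses such variation as $d$ grows. Starck (2025) treats sparse networks without interference between nodes. With three waves and time-invariant confounding, one can instead difference the confounder away (Anderson and Hsiao, 1981). We require neither condition.

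Several ingredients of the estimator are borrowed. Residualizing both sides of a regression goes back to Robinson (1988), and recentering network instruments to Borusyak and Hull (2023). Li and Wager (2022) balance weights against network eigenvectors, and obtain the rate $\sqrt\rho$ in randomized experiments on low-rank graphons. Using one noisy measurement to correct another is standard in errors-in-variables models, including through Fourier transforms (Schennach, 2004). It also underlies negative-control methods (Miao, Geng and Tchetgen Tchetgen, 2018; Egami and Tchetgen Tchetgen, 2021). The new step is Lemma 2, which obtains both measurements from the ties of an unknown latent space and balances all rows of the link function at once.

The results have the following limitations.

1. The first wave must precede influence, and must have variation that location does not explain.
2. Ties are undirected and conditionally independent, and degrees diverge.
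3. The link must be smooth in the two locations. A logistic function of *unsquared* distance has a kink and is excluded. Theorem 2 of McFowland and Shalizi allows that link and any compactly supported $F$, so our theorem does not contain every case of theirs.
4. We control the limiting distribution of $\hat\beta$, not its finite-sample mean, which need not exist.
5. The guarantees are asymptotic. The exponents in (3) were chosen to simplify the proofs and are too conservative for networks of realistic size. We report no simulations.

## 5. Proofs

We write $\lesssim$ for inequality up to a constant independent of $n$, $p$ and $R$. The letters $L$ and $b$ denote positive constants of this kind. We restrict to events of probability tending to one without further comment.

The law of large numbers gives $\hat d/(\rho N)\to\iint w\,dF\,dF\in(0,1)$, so $\hat d\asymp d$. By (3), $R\to\infty$ and $p\le\log\hat d\le R^{1/4}$. A grid with cell diameter $h\le1$ therefore gives at most $(2R\sqrt p/h+2)^p+1\le(R^2/h)^p$ strata. Writing $D_I$ and $D_J$ for the numbers of strata, we obtain

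$$D_J\le R^{12p^2},\qquad D_I\le R^{13p^3}=o(n),\qquad\nu(\mathbb R^p)\le R^{2p},\tag{8}$$

$$p/d\lesssim h_I^2\le h_J^2,\qquad\sqrt d\,\tau\to0,\qquad d\tau h_I\lesssim\sqrt\rho/R+e^{-R^{1/4}}.\tag{9}$$

We will use three further facts. First, the rows $w(c,\cdot)$ and the difference quotients

$$\delta_{c,c'}=\frac{w(c,\cdot)-w(c',\cdot)}{|c-c'|}$$

form a uniformly analytic family, because the pieces are convex and separated from one another.

Second, Bessel's inequality gives $|\Phi_a(c)|\le(\rho N/\hat d)\sup_{y\in K}|w(c,y)|\lesssim1$ on a fixed complex neighborhood of $K$.

Third, let $\Pi$ be an orthogonal projection of rank $o(n)$ on vectors indexed by $S$, determined by the locations and ties. Conditionally on these, the mean of $\|\Pi u\|_S^2$ is

$$N^{-1}\sum_i\Pi_{ii}\sigma^2(C_i)\le(\operatorname{rank}\Pi/N)^{1/2}\|\sigma^2\|_S.$$

The same argument applies to $e$, so

$$\|\Pi u\|_S=o_P(1),\qquad\|\Pi e\|_S=o_P(1).\tag{10}$$

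### Proof of Lemma 1

*Step 1: concentration.* Fix an anchor set $S$. Let $W_S$ have entries $w(C_l,C_{l'})/N$, and let $\hat W$ be the trimmed adjacency matrix divided by $\rho N$.

We use the following theorem of Le, Levina and Vershynin (2017). Suppose that a graph on $N$ nodes has independent edges with probabilities at most $\rho$. With probability at least $1-1/N$, deleting the edges at any set of at most $10/\rho$ nodes leaves a matrix within $L(\sqrt{\rho N}+\sqrt{d'})$ of the original expected adjacency matrix, in operator norm. Here $d'$ is the largest remaining degree.

Every node that we trim has degree above $2\rho N$. By Chernoff's bound, the expected number of such nodes is at most $Ne^{-\rho N/3}=o(1/\rho)$. Also $d'\le\hat d^{3/2}$, and the diagonal of $W_S$ has norm at most $1/N$. Hence $\|\hat W-W_S\|_{\rm op}=o_P(1)$.

*Step 2: part (a).* Let $W\varphi=\int w(\cdot,y)\varphi(y)\,dF(y)$. Each row $w(c,\cdot)$ is a uniform limit of functions $W\varphi$ with $\varphi$ bounded: take normalized indicators of small balls about $c$. The quotients $\delta_{c,c'}$ are totally bounded in the supremum norm. We can therefore choose finitely many bounded $\varphi_k$ such that every quotient is uniformly within $\kappa_0/4$ of some $W\varphi_k$. Choose $p_0\ge\max(q,1)$ with $\max_k\|\varphi_k\|_\infty/\sqrt{p_0}\le\kappa_0/4$.

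Let $\Pi$ project onto the leading $p_0$ eigenvectors of $\hat W$. The Frobenius norm of $W_S$ is at most one, so its $(p_0+1)$th singular value is at most $p_0^{-1/2}$. Step 1 and Weyl's inequality give

$$\|(1-\Pi)W_S\|_{\rm op}\le p_0^{-1/2}+o_P(1).$$

The law of large numbers gives $\|W_S\varphi_k-W\varphi_k\|_S=o_P(1)$. Thus $\|(1-\Pi)\delta_{c,c'}\|_S\le\kappa_0/2+o_P(1)$, uniformly in $c,c'$. Total boundedness and (2) give $\|\delta_{c,c'}\|_S\ge\kappa_0-o_P(1)$, also uniformly. Finally,

$$|\Phi_a^0(c)-\Phi_a^0(c')|=(\rho N/\hat d)\,|c-c'|\,\|\Pi\delta_{c,c'}\|_S.$$

This proves (a) with $\kappa=\kappa_0/3$.

*Step 3: parts (b) and (c).* Given the locations and the subgraph on $S_1$, the vector $x_i$ has mean $\Phi_1(C_i)$ and total variance at most $\rho Np/\hat d^2\lesssim p/d$. For a cell with center $o$ and diameter $h$, let $\hat C_i$ minimize $|\Phi_1(c)-o|$ over $c\in K$. Then

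$$\kappa|\hat C_i-C_i|\le2|\Phi_1(C_i)-o|\le2h+2|x_i-\Phi_1(C_i)|.$$

In the extra stratum, $|x_i-\Phi_1(C_i)|\ge1$, so any common choice of $\hat C_i$ satisfies this bound up to a constant. Part (b) now follows from (9).

Since $M$ annihilates the vector $\varphi(\hat C)$, we have, simultaneously for all Lipschitz $\varphi$,

$$\|M\varphi\|_I\le\operatorname{Lip}(\varphi)\,O_P(h_I).\tag{11}$$

Lipschitz functions are dense in $L^2(F)$ and $M$ is a contraction, which proves (c). ∎

The proof of Lemma 2 needs a deterministic approximation result.

**Lemma 5.** *Let $\varphi$ range over a uniformly analytic family.*

*(a) Fix $k$. Let $\Phi:K\to\mathbb R^k$ range over a uniformly analytic family with $|\Phi(c)-\Phi(c')|\ge\kappa|c-c'|$. Then on $K$,*

$$\varphi(c)=\int_{\mathbb R^k}a(t)e^{\mathrm it\cdot\Phi(c)}\,dt,\qquad|a(t)|\lesssim e^{-b|t|^{1/2}}.$$

*(b) For each $m$, some polynomial of degree at most $m$ is within $Le^{-b\sqrt m}$ of $\varphi$ on $K$.*

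*The constants are uniform over the families.*

*Proof.* Fix $c_0\in K$, and work in the affine hull of its piece. The derivative of $\Phi$ along this hull has least singular value at least $\kappa$. This follows from the lower Lipschitz bound at relative interior points, and by continuity at the others. Let $D^+$ be a left inverse of the derivative at $c_0$, with norm at most $1/\kappa$, and put

$$\Gamma(c)=c_0+D^+\{\Phi(c)-\Phi(c_0)\}.$$

By Cauchy's estimates, there is a uniform $r>0$ such that $\|\Gamma'-1\|\le1/2$ on the complex ball of radius $r$ about $c_0$. Take $r$ small enough that this ball misses the other pieces and lies in the common domain of holomorphy. By the contraction mapping theorem, $\Gamma$ is injective on the ball, and has a holomorphic inverse on the concentric ball of radius $r/2$. Thus

$$\varphi_{c_0}(x)=\varphi\big(\Gamma^{-1}(c_0+D^+\{x-\Phi(c_0)\})\big)$$

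is holomorphic and uniformly bounded for $|x-\Phi(c_0)|<\kappa r/2$. If $c\in K$ and $\Phi(c)$ lies in this ball, then $|c-c_0|<r/2$, and so $\varphi_{c_0}(\Phi(c))=\varphi(c)$.

Take a partition of unity on $\mathbb R^k$ by lattice translates of one function $\chi$, whose support has diameter below $\kappa r/4$ and which satisfies $|\partial^\alpha\chi|\le L^{|\alpha|+1}(\alpha!)^2$. Such a function is obtained by convolving the indicator of a small cube with a Gevrey bump function of order two. A bounded number of the translates meet $\Phi(K)$. Multiply each of these by a function $\varphi_{c_0}$ with $\Phi(c_0)$ in its support, and call the sum $\omega$.

Then $\omega\circ\Phi=\varphi$ on $K$, and $\omega$ has uniformly bounded support. Cauchy's estimates and Leibniz's rule give $|\partial^\alpha\omega|\le L^{|\alpha|+1}(\alpha!)^2$, with a larger $L$. Integrating by parts $j$ times bounds the Fourier transform of $\omega$ by a constant times $(Lj^2/|t|)^j$. Taking $j=\lfloor\sqrt{|t|/(eL)}\rfloor$ and inverting the transform proves (a).

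For (b), apply (a) with $\Phi$ the identity map. Discard the frequencies $|t|>b'm$, at a cost of $Le^{-b\sqrt m}$. If $b'$ is small, each remaining $e^{\mathrm it\cdot c}$ is within $e^{-m}$, on $K$, of its Taylor polynomial of degree $m$. ∎

### Proof of Lemma 2

Define two seminorms on vectors indexed by $J$:

$$\|y\|_\Psi^2=\int|\langle y,\Psi_t\rangle_J|^2\,d\nu(t),\qquad\|y\|_\Phi^2=\int|\langle y,e^{\mathrm it\cdot\Phi_2}\rangle_J|^2\,d\nu(t).$$

*Step 1: the seminorms nearly agree.* Condition on all node variables, on both anchor subgraphs, and on the ties between $J$ and $S_1$. This fixes $p$, $R$ and the space $\mathcal V=\operatorname{span}(Y_1)+\mathcal H$. The functions $t\mapsto\Psi_t(j)$ are then independent across $j$.

Fix $j$ and $|t|\le R$, and put $a_l=P_{jl}\,t\cdot v_l/\hat d$. Since $\sum_l(t\cdot v_l)^2=N|t|^2$,

$$\mathbb E\Psi_t(j)=\prod_l(1+\mathrm ia_l),\qquad\sum_la_l=t\cdot\Phi_2(C_j),\qquad\sum_la_l^2\lesssim R^2/n.$$

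Telescoping the product, with $|1+\mathrm ia-e^{\mathrm ia}|\le a^2/2$ and $|1+\mathrm ia|\le e^{a^2/2}$, gives

$$|\mathbb E\Psi_t(j)-e^{\mathrm it\cdot\Phi_2(C_j)}|\lesssim R^2/n.\tag{12}$$

Also $|\mathbb E\Psi_t(j)|\ge1$, while

$$\mathbb E|\Psi_t(j)|^2=\prod_l\big\{1+P_{jl}(t\cdot v_l)^2/\hat d^2\big\}\le e^{\rho NR^2/\hat d^2}.$$

Hence $\Psi_t(j)$ has variance $\lesssim R^2/d$. For each member $y$ of an orthonormal basis of $\mathcal V$, the variance of $\langle y,\Psi_t\rangle_J$ is therefore $\lesssim R^2/(nd)$.

Sum over the basis, integrate over $t$, and apply Markov's inequality and Cauchy–Schwarz. Together with (8), (12) and $d\le n$, this gives

$$\sup_{y\in\mathcal V,\ \|y\|_J\le1}\big|\|y\|_\Psi-\|y\|_\Phi\big|=O_P\Big(\frac{R^{6p^2+p+1}}{\sqrt{nd}}+\frac{R^{p+2}}n\Big)=o_P(\tau).\tag{13}$$

*Step 2: a well-balanced candidate exists.* Let $m=\lceil R^3\rceil$. Let $\mathcal P$ be the functions on $K$ that are real polynomials of degree at most $m$ on each piece. Wilhelmsen (1974) proved that on a convex body of minimal width $\ell$, such a polynomial satisfies $\sup|\nabla Q|\le(4m^2/\ell)\sup|Q|$. As the pieces are separated, $\operatorname{Lip}(Q)\le Lm^2\sup_K|Q|$ for $Q\in\mathcal P$. So $|Q|\ge\frac12\sup_K|Q|$ on some ball in $K$ of radius $r=1/(2Lm^2)$.

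Take an $r/2$-net of $K$ with $\lesssim m^{2q}$ points. By convexity, each ball of radius $r/2$ about a net point has $F$-mass $\gtrsim m^{-2q}\gtrsim n^{-1/4}$. The number $m$ is independent of the alters' locations. Chernoff's bound and a union bound show that every such ball contains $\gtrsim Nm^{-2q}$ alters. Consequently, for all $Q\in\mathcal P$,

$$\sup_K|Q|\lesssim m^q\|Q\|_J,\qquad\operatorname{Lip}(Q)\lesssim m^{q+2}\|Q\|_J\lesssim R^{9p}\|Q\|_J.$$

Lemma 1(b) now gives $\|Q(\hat C)-Q\|_J\le\varepsilon\|Q\|_J$ for all $Q\in\mathcal P$, with $\varepsilon=O_P(1/R)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal P$, viewed as a space of vectors on $J$. The linear map $Q\mapsto\Pi Q(\hat C)$ is within $\varepsilon$ of the identity on $\mathcal P$. There is therefore a $Q^*\in\mathcal P$ with $\Pi Q^*(\hat C)=\Pi Y_1$ and $\|Q^*\|_J\le2\|Y_1\|_J$.

Put $z^*=Y_1-Q^*(\hat C)$. Then $z^*\in Y_1+\mathcal H$ and $\Pi z^*=0$, so

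$$z^*=(1-\Pi)Y_1-(1-\Pi)\{Q^*(\hat C)-Q^*\}.$$

Polynomials are dense in $L^2(F)$ and $m\to\infty$, so $\|(1-\Pi)f\|_J=o_P(1)$. Since $Y_1=f+u$, it follows that

$$\|z^*\|_J\le\|u\|_J+o_P(1).\tag{14}$$

For $|t|\le R$, the function $e^{\mathrm it\cdot\Phi_2}$ is bounded by $e^{LR}$ on a fixed complex neighborhood of $K$. Applying Lemma 5(b) after dividing by this bound, we find a polynomial of degree at most $m$ that approximates it with error $\lesssim e^{LR-bR^{3/2}}\lesssim e^{-R}$. The vector $z^*$ is orthogonal to that polynomial. Thus $\|z^*\|_\Phi=O_P(R^pe^{-R})$, which is $o_P(\tau)$ because $R^p\le\hat d\le e^{R^{1/4}}$. By (13), $\|z^*\|_\Psi=o_P(\tau)$ as well.

*Step 3: the minimizer inherits these properties.* Comparing $z$ with $z^*$ in (4), and using (14) and then (13), gives

$$\|z\|_J^2\le\|u\|_J^2+o_P(1),\qquad\|z\|_\Psi=O_P(\tau),\qquad\|z\|_\Phi=O_P(\tau).$$

Apply Lemma 5(a) to $\Phi_2^0$, as Lemma 1(a) permits. The measure $\nu$ includes Lebesgue measure on the $p_0$-dimensional ball of radius $R$. Hence, uniformly over the given family,

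$$|\langle z,\varphi\rangle_J|\le\|a\|_{L^2}\|z\|_\Phi+\|z\|_J\int_{|t|>R}|a(t)|\,dt=O_P(\tau+e^{-b\sqrt R})=O_P(\tau).$$

Finally, write $z=Y_1-\hat f$, where $\hat f\in\mathcal H$ and $\|\hat f\|_J=O_P(1)$. Then

$$\|z-u\|_J^2=\|z\|_J^2-\|u\|_J^2-2\langle u,f\rangle_J+2\langle u,\hat f\rangle_J.$$

The third term tends to zero by the law of large numbers. The fourth does so by (10), applied to the projection onto $\mathcal H$. Thus $\|z-u\|_J=o_P(1)$. ∎

### Proof of Lemma 3

Let $G(c)=\langle z,w(c,\cdot)\rangle_J$. Lemma 2, applied to the rows and their difference quotients, gives $\sup|G|+\operatorname{Lip}(G)=O_P(\tau)$. We have the decomposition

$$Z_i=Z_i^\circ+\sum_{j\in J}\tilde A_{ij}(z_j-u_j)+\rho N\,G(C_i).\tag{15}$$

Given $\mathcal G$, the $\tilde A_{ij}$ with $i\in I$ and $j\in J$ are independent and centered, with second and fourth moments at most $\rho$. For $\mathcal G$-measurable vectors $y$ and $a$, therefore,

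$$\mathbb E\Big[\Big(\sum_j\tilde A_{ij}a_j\Big)^4\,\Big|\,\mathcal G\Big]\le3\Big(\rho\sum_ja_j^2\Big)^2+\rho\sum_ja_j^4,\tag{16}$$

$$\mathbb E\big[\langle y,\tilde Aa\rangle_I^2\mid\mathcal G\big]\le\rho\|y\|_I^2\|a\|_J^2.\tag{17}$$

The first claim of (a) follows from (16). By (15), Lemma 2 and (9),

$$\max_i\mathbb E[(Z_i-Z_i^\circ)^2\mid\mathcal G]\le\rho N\|z-u\|_J^2+O_P(d^2\tau^2)=o_P(d).$$

The $Z_i^\circ$ are conditionally independent and centered, and $1-M$ has rank $D_I$. Hence $\|(1-M)Z^\circ\|_I^2=O_P(dD_I/N)=o_P(d)$. Writing $MZ-Z^\circ=M(Z-Z^\circ)-(1-M)Z^\circ$ completes (a).

The first claim of (b) is (17) with $a=u$. For the second, take the inner product of (15) with $My$. The middle term is $o_P(\sqrt\rho)$ by (17) and Lemma 2. By (11), the last term has absolute value at most

$$\rho N\|y\|_I\|MG\|_I=O_P(d\tau h_I),$$

and (9) gives the stated bound. ∎

### Proof of Lemma 4

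Write $\mu_i=\mu(C_i)$; the function $\mu$ is bounded. Let $k_i$ be the degree of node $i$, and put

$$\Delta_i=d\,\bar w(C_i)\asymp d,\qquad\Xi_i=\sum_jA_{ij}(Y_{j,1}-\mu_i).$$

*Step 1: linearizing the peer average.* Given $C_i$, the degree is binomial with parameters $n-1$ and $\rho\bar w(C_i)$. Given also $k_i$, the neighbors' first-wave values are i.i.d., with mean $\mu_i$ and uniformly bounded fourth moment. By Chernoff's bound, the event $k_i<\Delta_i/2$ has probability at most $e^{-bd}$. These facts give $\mathbb E\Xi_i^2\lesssim d$ and $\mathbb E(\bar Y_i-\mu_i)^4\lesssim d^{-2}$. They also give

$$\mathbb E\Big(\bar Y_i-\mu_i-\frac{\Xi_i}{\Delta_i}\Big)^2\lesssim\mathbb E\Big[\frac{(k_i-\Delta_i)^2}{k_i\Delta_i^2};\,k_i\ge1\Big]+e^{-bd}\lesssim d^{-2}.$$

By Cauchy–Schwarz and Lemma 3(a),

$$\langle B\circ(\bar Y-\mu),MZ\rangle_I=\frac1N\sum_{i\in I}\frac{B_i\Xi_iZ_i^\circ}{\Delta_i}+o_P(1).\tag{18}$$

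*Step 2: averaging.* Split

$$\Xi_i=\mathbb E[\Xi_i\mid\mathcal G]+\sum_{j\in J}\tilde A_{ij}(Y_{j,1}-\mu_i).$$

The first part has second moment $\lesssim d$. Given $\mathcal G$, its contribution to the average in (18) has mean zero and variance $O_P(1/N)$.

The contributions of the second part are conditionally independent across $i$. By (16) and Cauchy–Schwarz, their conditional second moments are $O_P(1)$, uniformly in $i$. Their average is therefore within $o_P(1)$ of its conditional mean, which is

$$\frac Nn\cdot\frac1{N^2}\sum_{i\in I}\sum_{j\in J}\frac{B_i}{\bar w(C_i)}\,w(C_i,C_j)\{1-\rho w(C_i,C_j)\}(Y_{j,1}-\mu_i)u_j.$$

This is $N/n$ times a two-sample U-statistic whose kernel has bounded second moment, so its variance is $O(1/N)$. Given node $i$'s variables and $C_j$, the mean of $(Y_{j,1}-\mu_i)u_j$ is $\sigma^2(C_j)$. Since $N/n\to1/4$, the lemma follows. ∎

### Proof of Theorem 1

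*Step 1: the expansion.* By (1),

$$\hat\beta-\beta=\frac{\langle U,MZ\rangle_I}{\langle\bar Y,MZ\rangle_I}.$$

Lemmas 1(c) and 3(b) give $\langle\mu,MZ\rangle_I=o_P(1)$. Lemma 4, with $B_i=1$, then shows that the denominator is $H_n/4+o_P(1)$.

For the numerator, write $MU-e=Mg-(1-M)e$. This vector is $\mathcal G$-measurable, and its norm is $o_P(1)$ by Lemma 1(c) and (10). Lemma 3(b) gives

$$\langle U,MZ\rangle_I=\langle e,Z^\circ\rangle_I+o_P(\sqrt\rho)+O_P(e^{-R^{1/4}}).$$

Given $\mathcal G$, the leading term $N^{-1}\sum_{i,j}e_i\tilde A_{ij}u_j$ is a sum of independent centered variables. By the law of large numbers for U-statistics, its conditional variance is

$$N^{-2}\sum_{i,j}P_{ij}(1-P_{ij})e_i^2u_j^2=\rho\{V_n+o_P(1)\}.\tag{19}$$

The conditional fourth moments of the summands add to at most $N^{-4}\rho\sum_ie_i^4\sum_ju_j^4=O_P(\rho/N^2)$. Lyapunov's ratio is thus $O_P(1/(nd))$, and $\langle e,Z^\circ\rangle_I/\sqrt{\rho V_n}\Rightarrow N(0,1)$. This proves (5).

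*Step 2: the standard error.* Under the additional hypothesis, $\hat\beta-\beta=O_P(\sqrt\rho)$. For $\mathcal G$-measurable $y$, Lemma 3(a) implies

$$\|y\circ Z\|_I=O_P(\sqrt d)\|y\|_I,\qquad\|y\circ(Z-Z^\circ)\|_I=o_P(\sqrt d)\|y\|_I.\tag{20}$$

It also implies

$$\max_i|Z_i|\le\sqrt N\|Z-Z^\circ\|_I+\Big\{\sum_i(Z_i^\circ)^4\Big\}^{1/4}=o_P(\sqrt{nd}).\tag{21}$$

Now

$$\hat r-e=(MU-e)-(\hat\beta-\beta)M\mu-(\hat\beta-\beta)M(\bar Y-\mu).$$

Multiply entrywise by $Z$. By (20), the first two terms then have norm $o_P(\sqrt d)$. By (21) and Lemma 4, the third has norm $O_P(\sqrt\rho)\,O_P(d^{-1/2})\,o_P(\sqrt{nd})=o_P(\sqrt d)$. Another use of (20) gives $\|\hat r\circ Z-e\circ Z^\circ\|_I=o_P(\sqrt d)$.

Given $\mathcal G$, the quantity $N^{-1}\|e\circ Z^\circ\|_I^2$ has mean (19). Its conditional variance is at most

$$N^{-4}\sum_ie_i^4\,\mathbb E[(Z_i^\circ)^4\mid\mathcal G]=O_P(\rho^2/n).$$

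Thus $N^{-1}\|\hat r\circ Z\|_I^2=\rho\{V_n+o_P(1)\}$, which proves (6).

*Step 3: the three choices.* In (a), $\hat d\ge(\log n)^{96p_0^3}$ with probability tending to one. The default choice is therefore admissible, and $e^{-R^{1/4}}=1/n=o(\sqrt\rho)$. In (b), condition (3) eventually holds, and $R^{1/4}=\hat d^{1/(96p^3)}\ge d^{1/(97p^3)}$ with probability tending to one. In (c), $p\to\infty$ in probability, so the choice is admissible and both terms of (5) tend to zero. ∎

### Proof of Theorem 2

When $\beta=0$, all the $Y_{i,t}$ are independent standard normals. The conditional mean of $\bar Y_{i,t}^2$ given the network is then $1/k_i$ for a node of degree $k_i\ge1$. The binomial law of the degree gives

$$\mathbb E[k_i^{-1};k_i\ge1]\le2\,\mathbb E[(k_i+1)^{-1}]\le\frac2{d\min\bar w}.$$

The law of $(A,C)$ does not depend on $\beta$. For $\beta=\sqrt{d/n}$, the chain rule therefore gives

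$$\mathrm{KL}(\Pr\nolimits_0\,\|\,\Pr\nolimits_\beta)=\frac{\beta^2}2\sum_{t<T}\sum_i\mathbb E_0\bar Y_{i,t}^2\le\frac{T-1}{\min\bar w}.$$

The Bretagnolle–Huber inequality states that $\Pr_0(E)+\Pr_\beta(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. Take $E=\{\tilde\beta\ge\frac12\sqrt{d/n}\}$. ∎

### Proof of Theorem 3

Lemmas 1–4, the bounds (20) and (21), and the limit of the denominator do not involve the second wave, so they remain valid. Put $y_i=\eta_i(\mu(C_i))$ and $B_i=\eta_i'(\mu(C_i))$. Taylor's theorem and Lemma 4 give

$$Y_2=y+B\circ(\bar Y-\mu)+\zeta+\epsilon,\qquad\|\zeta\|_I=O_P(1/d).$$

Take inner products with $MZ$, whose norm is $O_P(\sqrt d)$. The first term is $o_P(1)$ by Lemma 3(b), since $\rho\to0$. The second tends to $\frac14\mathbb E[B_1\lambda_0(C_1)]$ by Lemma 4. The third is $O_P(d^{-1/2})$ by Cauchy–Schwarz. Given the node variables and the network, the fourth has mean zero and variance $O_P(d/n)$. The denominator of $\hat\beta$ tends to $\frac14\mathbb E\lambda_0(C_1)$, so $\hat\beta\to\theta$.

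Finally, $\hat r$ is the sum of $My-\hat\beta M\mu$, of $M\epsilon$, and of a vector with norm $O_P(d^{-1/2})$. Multiply each part entrywise by $Z$. The first then has norm $O_P(\sqrt d)$, by (20). So does the second, because each $(M\epsilon)_i$ has bounded second moment given the node variables and the network. The third has norm $o_P(\sqrt n)$, by (21). Hence $\widehat{\mathrm{se}}^2=O_P(d/n)+o_P(1)\to0$. ∎
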